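# THE DENSE K SUBGRAPH LP AFTER t ROUNDS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Goldstein and Langberg approximate the Densest $k$ Subgraph problem within $n^{0.3159}$ with the help of a linear program that has minimum degree constraints and one guessed vertex. We determine how far this program can be taken. For every $t\ge 1$ and $2\le k\le n/2$, we compute the integrality gap of its $t$-round Sherali–Adams strengthening up to a factor polynomial in $t\log n$. For fixed $t$ and the worst $k$, the gap is $n^{t/(4t-1)}$ up to polylogarithmic factors. Earlier lower bounds for this hierarchy stopped at the exponent $1/4$. It follows that no constant number of rounds reaches that exponent, and that the exponent $1/4+\epsilon$ takes exactly $\lceil \frac1{16\epsilon}+\frac14\rceil$ rounds. Finally, if the bounds for the other algorithms of Goldstein and Langberg are kept, no rounding guarantee for their program in terms of $n$, $k$, the target degree and the maximum degree lowers their exponent below $6/19=0.31578\ldots$

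## 1. Introduction

In the Densest $k$ Subgraph problem (D$k$S) we are given a graph and seek $k$ vertices that induce as many edges as possible. The algorithm of Goldstein and Langberg [6] guesses one vertex of a good solution and rounds a linear program rooted at that vertex. We ask how much can be gained from a better rounding, and how much from further roots. We answer both questions with matching lower and upper bounds.

### 1.1. Definitions.

Throughout, $G=(V,E)$ is a simple graph with $n$ vertices and at least one edge, $2\le k\le n/2$, and logarithms are in base 2. We write $\Gamma(i)$ for the neighbors of $i$, $e(U)$ for the number of edges induced by $U$, and $S+i$ for $S\cup\{i\}$.

**Definition 1.1** (Densest-at-most-$k$-Subgraph). The Dam$k$S problem is to maximize the average degree $2e(U)/|U|$ over nonempty sets $U$ of at most $k$ vertices. Its optimum is denoted by $d^*$.

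An approximation algorithm for Dam$k$S gives one for D$k$S, with a constant factor loss [6, Theorem 4.2].

**Definition 1.2** (The rooted LP [6]). Given a root $v$ and a target degree $\gamma>0$, minimize $\sum_i y_i$ subject to
$$y_v=1,\qquad \sum_{j\in\Gamma(i)}y_{ij}\ge\gamma y_i,\qquad y_{ij}\le\min(y_i,y_j),\qquad y_i\in[0,1].$$

The Sherali–Adams hierarchy [11] imposes these constraints, with $\sum_i y_i\le k$, for every choice of up to $t$ roots. It also requires the resulting solutions to be consistent with one another.

**Definition 1.3** (The $t$-round LP). The system $SA_t(G,k,\gamma)$ has a variable $x_S$ for each $S\subseteq V$ with $|S|\le t+2$, where $x_\emptyset=1$. Put $x_{S,T}=\sum_{J\subseteq T}(-1)^{|J|}x_{S\cup J}$. The constraints are

$$x_{S,T}\ge0\qquad(|S|+|T|\le t+2),\tag{1.1}$$

$$x_{S,T}\le\sum_{i\in V}x_{S+i,T}\le k\,x_{S,T}\qquad(|S|+|T|\le t),\tag{1.2}$$

$$\sum_{j\in\Gamma(i)}x_{S+i+j,T}\ge\gamma\,x_{S+i,T}\qquad(|S|+|T|\le t,\ i\in V).\tag{1.3}$$

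The integrality gap $\mathrm{Gap}_t(n,k)$ is the largest value of $\gamma/d^*$ over all $n$-vertex graphs $G$ and all $\gamma$ for which this system is feasible.

Up to the numbering of rounds, this is the hierarchy studied in [2]. We added the left inequality of (1.2) to exclude the empty solution. The system is always feasible for $\gamma=d^*/2$, since an optimal set contains a subgraph of minimum degree at least $d^*/2$.

If $t\ge1$ and $x_{\{v\}}>0$, then $y_i=x_{\{v,i\}}/x_{\{v\}}$ and $y_{ij}=x_{\{v,i,j\}}/x_{\{v\}}$ solve the LP rooted at $v$ with value at most $k$.

**Definition 1.4.** With $r$ and $s$ ranging over integers, let
$$\Lambda_t(n,k)=\min_{1\le r\le t,\ s\ge r}\ \max\left\{k^{r/s},\ (n/k)^{1-r/s}\right\}.$$

For fixed $r$, the first term decreases in $s$ and the second increases. They cross at $s=r\log n/\log(n/k)$, so the minimum is attained with $s\le\lceil r\log n\rceil$. Writing $k=n^\kappa$, we have
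$$n^{\kappa(1-\kappa)}\le\Lambda_t(n,k)\le\min(k,\,n/k).\tag{1.4}$$
The lower bound is the value at the crossing. The upper bounds come from $r=s$ and from large $s$.

### 1.2. Previous work.

Feige, Kortsarz and Peleg [4] combined five algorithms $A_1,\dots,A_5$ to obtain a ratio slightly better than $n^{1/3}$. Goldstein and Langberg [6] replaced $A_5$ by a rounding of the rooted LP, and bounded the resulting exponent numerically by $0.3159$.

Bhaskara, Charikar, Chlamtáč, Feige and Vijayaraghavan [1] achieved the ratio $O(n^{1/4+\epsilon})$ by rounding $O(1/\epsilon)$ levels of a hierarchy built on the same constraints. For $k=n^\kappa$, their exponent tends to the *log-density threshold* $\kappa(1-\kappa)$ as the number of levels grows.

Turning to lower bounds, Feige and Seltser [5] showed a gap of about $n^{1/3}$ for the basic semidefinite relaxation. For hierarchies, the closest results are the following.

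- Bhaskara, Charikar, Guruswami, Vijayaraghavan and Zhou [2] proved a gap of $\tilde\Omega(n^{1/4})$ at $k=\sqrt n$ for $\Omega(\log n/\log\log n)$ rounds of Sherali–Adams. Their bound survives a semidefinite constraint on pairs of vertices.
- Chlamtáč and Manurangsi [3] proved a gap of $n^{\kappa(1-\kappa)-o(1)}$ for every fixed $\kappa$ and $\tilde\Omega(\log n)$ rounds.
- Jones, Potechin, Rajendran and Xu [8] proved a gap of $n^{1/4-\epsilon}$ for Sum-of-Squares of degree $n^{\delta(\epsilon)}$, and matched the log-density threshold for $k\le\sqrt n$.

None of these three bounds exceeds the log-density threshold. They leave open whether some fixed number of rounds already has gap $\tilde O(n^{1/4})$, in which case the $\epsilon$ in [1] would be an artifact of the rounding.

### 1.3. Our results.

Our main result is a lower bound that passes the log-density threshold and is tight at every fixed level. For all $t\ge1$ and $2\le k\le n/2$ we prove
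$$\Omega\!\left(\frac{\Lambda_t(n,k)}{(t\log n)^{11}}\right)\ \le\ \mathrm{Gap}_t(n,k)\ \le\ 72\,\Lambda_t(n,k),$$
where the hidden constant is absolute (Theorems 2.1 and 3.1). For $k\le\sqrt n$, the lower bound also holds with the semidefinite constraint on pairs.

The maximum of $\Lambda_t(n,k)$ over $k$ is $\Theta(n^{t/(4t-1)})$ (Theorem 4.1). Thus the exponents of the gap after $1,2,3,4,\dots$ rounds are
$$\tfrac13,\quad\tfrac27,\quad\tfrac3{11},\quad\tfrac4{15},\quad\dots$$
In particular, the $O(1/\epsilon)$ levels used in [1] are necessary in this hierarchy, and a gap of $O(n^{1/4})$ requires $\Omega(\log n/\log\log n)$ rounds.

For the rooted LP on graphs of given maximum degree, we obtain a rounding that is optimal up to polylogarithmic factors. We then show that, with the bounds on $A_1,\dots,A_5$ stated in [6], even an optimal rounding guarantee leaves the combined exponent at $6/19$ or above (Theorem 5.1).

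These results concern the relaxations defined above. We make no claim about computational hardness or about the Sum-of-Squares hierarchy.

Our fractional solution extends the Steiner tree solution of [2] to forests, and uses the damping factor of [2]. We analyze it with closures and safe extensions in the style of Shelah and Spencer [10]. A related choice of optimal supersets appears in [3]. The new point is that a piece of an optimal forest is attached to the closure of $t$ roots by at most $t$ edges. So only fractions $r/s$ with $r\le t$ constrain the solution, and between two such fractions there is room to pass the threshold. The upper bound is a sharpened version of the caterpillar rounding of [1].

### 1.4. Structure of the paper.

Section 2 proves the lower bound and Section 3 the upper bound. In Section 4 we find the worst value of $k$. Section 5 returns to the rooted LP and the exponent $0.3159$.

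## 2. A lower bound for $t$ rounds

The gap instances of [2, 3] are random graphs. We use the same kind of instance, with a solution that depends on the number of rounds. In this section
$$\Lambda=\Lambda_t(n,k),\qquad M=\lceil4t\log n\rceil,\qquad p=1/k,\qquad D=n/k.$$

**Theorem 2.1.** *Suppose that $\Lambda>M^{11}$. With probability $1-o(1)$ as $n\to\infty$, uniformly in $k$ and $t$, the random graph $G\sim G(n,p)$ has maximum degree at most $2D$, has $d^*\le6\log n$, and admits a solution of $SA_t(G,k,\gamma)$ with*
$$\gamma=\frac{\Lambda}{4M^{10}}\qquad\text{and}\qquad x_{\{v\}}>0\ \text{ for every } v.$$
*If $k\le\sqrt n$, the matrix $(x_{\{i,j\}}-x_{\{i\}}x_{\{j\}})_{i,j\in V}$ of this solution is positive semidefinite.*

*Consequently, $\mathrm{Gap}_t(n,k)=\Omega(\Lambda/M^{11})$ for all $t\ge1$ and $2\le k\le n/2$.*

A graph with a single edge has gap at least 1, so the last assertion is trivial when $\Lambda\le M^{11}$ or $n$ is bounded. From now on $n$ is large and $\Lambda>M^{11}$. By (1.4), both $k$ and $D$ exceed $M^{11}$.

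### 2.1. The random graph.

For $U\subseteq V$ put
$$\Psi(U)=n^{-|U|}(pM^2)^{-e(U)}.$$

**Definition 2.2.** Let $R\subseteq V$ and $1\le r\le s$. An *$(r,s)$-tree over $R$* consists of a tree on $s-r+1$ vertices of $V\setminus R$, called inner vertices, together with $r$ edges that join inner vertices to distinct vertices of $R$. It has $s$ edges in all.

For such a tree $P$ and a set $U$ of inner vertices, let $e_P(U)$ count the edges of $P$ with both ends in $U\cup R$. We call $P$ *safe* if $n^{|U|}(pM^2)^{e_P(U)}\ge1$ for every $U$.

**Lemma 2.3.** *With probability $1-o(1)$ the following hold.*

*(a) All degrees lie between $D/2$ and $2D$.*

*(b) $d^*\le6\log n$.*

*(c) $\Psi(U)\le n2^{-|U|}$ whenever $|U|\le M$.*

*(d) Whenever $|R|\le M$ and $1\le r\le s\le M$, the graph $G$ contains at most $M^{8s}n^{s-r+1}p^s$ safe $(r,s)$-trees over $R$.*

*Proof.* Part (a) follows from the Chernoff bound, since $D>M^{11}$.

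For (b), let $\ell=\lceil2\log n\rceil$. A fixed set of $u\le k$ vertices induces at least $\ell u$ edges with probability at most
$$\frac{(u^2p/2)^{\ell u}}{(\ell u)!}\le\left(\frac{3up}{2\ell}\right)^{\ell u}\le n^{-2u}.$$
There are at most $n^u$ such sets. So $d^*<2\ell\le6\log n$ with probability $1-O(1/n)$.

For (c), let $u\le M$. The probability that some set of $u$ vertices induces exactly $b$ edges is at most $n^u(pM^2)^b/(u!\,b!)$. If such a set would violate (c), then $n^u(pM^2)^b<2^u/n$. Summing over these pairs $(u,b)$ gives at most $\exp(3)/n$.

For (d) we bound a high moment, as in [7]. Fix $R,r,s$, put $h=s-r+1\le s$, and let $X$ be the number of safe $(r,s)$-trees over $R$ in $G$.

A *pattern* is a tree on $h$ abstract vertices, one from each isomorphism class, together with $r$ edges to distinct vertices of $R$. There are at most $4^h(h|R|)^r\le(4M^2)^s$ patterns. Every $(r,s)$-tree arises by placing the vertices of a pattern injectively in $V\setminus R$, and its safety depends only on the pattern.

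Let $q=M^2$. Then
$$\mathbb E[X^q]=\sum_{P_1,\dots,P_q}p^{|E(P_1)\cup\dots\cup E(P_q)|},$$
where each $P_j$ ranges over the safe $(r,s)$-trees over $R$ in the complete graph.

Fix $P_1,\dots,P_{j-1}$ and let $Y$ be the set of their inner vertices, so that $|Y|\le M^3$. If $U$ is the set of pattern vertices that $P_j$ places in $Y$, then at least $s-e_{P_j}(U)$ edges of $P_j$ are new. Hence the sum over $P_j$ of $p$ raised to the number of new edges is at most
$$\sum_{\text{safe patterns }P}\ \sum_U M^{3|U|}\,n^{h-|U|}\,p^{s-e_P(U)}\le(4M^2)^s\,2^s\,M^{3s}\,M^{2s}\,n^hp^s.$$
Here safety gave $n^{-|U|}p^{-e_P(U)}\le M^{2s}$.

Denote the right side by $\mu=(8M^7)^sn^hp^s$. Then $\mathbb E[X^q]\le\mu^q$, so $\Pr[X>2\mu]\le2^{-M^2}$. Also $2\mu\le M^{8s}n^hp^s$. There are at most $M^2(n+1)^M\le M^22^{M^2/2}$ triples $(R,r,s)$, and a union bound completes the proof. □

Fix a graph with properties (a)–(d). The roots may be placed in an atypical part of this graph. The next lemma encloses that part in a small set.

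**Lemma 2.4** (Closure). *Every $S$ with $|S|\le t$ is contained in a set $R$ with $|R|\le M/2$ such that every $(r,s)$-tree over $R$ in $G$ with $s\le M/2$ is safe.*

*Proof.* Choose $R$ to maximize $\Psi$ among the supersets of $S$ of size at most $M$. Since $pM^2\le1$, we have $\Psi(R)\ge\Psi(S)\ge n^{-t}$. By (c), $|R|\le(t+1)\log n\le M/2$.

Let $P$ be a tree as in the statement, and let $U$ be a set of its inner vertices. Then $|R\cup U|\le M$ and $e(R\cup U)\ge e(R)+e_P(U)$. By the choice of $R$,
$$1\ge\Psi(R\cup U)/\Psi(R)\ge n^{-|U|}(pM^2)^{-e_P(U)}.\qquad\square$$

### 2.2. The forest solution.

Let
$$a=\frac1D,\qquad w=\frac{\Lambda}{M^9D}.$$
Since $M^{11}<\Lambda\le D$, we have $a\le w\le1/2$.

Give a forest $F\subseteq G$, not necessarily induced, the weight $a^{c(F)}w^{|E(F)|}$. Here $c(F)$ is the number of components, including isolated vertices. Let $m(S)$ be the largest weight of a forest whose vertex set contains $S$. The empty forest gives $m(\emptyset)=1$. Our solution is
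$$x_S=M^{-|S|}\,m(S).$$

A vertex missing from a forest can be added as a new component. If it has a neighbor in the forest, it can also be added as a leaf. Therefore
$$a\,m(S)\le m(S+i)\le m(S),\qquad\text{and}\qquad m(S+j)\ge w\,m(S)\ \text{ if }\ \Gamma(j)\cap S\ne\emptyset.\tag{2.1}$$

The main step is the size constraint.

**Lemma 2.5.** *If $|S|\le t$, then $\sum_{i\in V}m(S+i)\le3k\,m(S)$.*

*Proof.* Let $R$ be the set given by Lemma 2.4. Call a vertex $i\notin R$ *heavy* if $m(S+i)>a\,m(S)$. The vertices of $R$ contribute at most $|R|\,m(S)\le k\,m(S)$ to the sum. The other vertices that are not heavy contribute at most $na\,m(S)=k\,m(S)$.

Let $i$ be heavy, and let $F$ be a forest of largest weight containing $S+i$. Let $C$ be the component of $F-R$ that contains $i$. Let $r$ be the number of edges of $F$ from $C$ to $R$, and put $s=|E(C)|+r$.

Since $F$ has no cycle, these $r$ edges end in distinct components of $F'=F-V(C)$. The forest $F'$ contains $S$, and it has $c(F)+r-1$ components and $|E(F)|-s$ edges. Thus
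$$m(S+i)\le a^{1-r}w^s\,m(S).\tag{2.2}$$
As $i$ is heavy, $w^s>a^r$. In particular $r\ge1$. The pair $(r,s)$ satisfies three further restrictions.

1. *$r\le t$.* Each of the $r$ components of $F'$ attached to $C$ meets $S$. Otherwise we could delete it from $F$, together with its edge to $C$. This would leave a forest containing $S+i$ with the same number of components and fewer edges, and hence of larger weight.

2. *$s\le M/2$.* We have $2^{-s}\ge w^s>D^{-r}$, so $s<t\log n$.

3. *$\Lambda^s\le k^r$.* We have $(\Lambda/D)^s\ge w^s>D^{-r}$, so $\Lambda>D^{1-r/s}$. Since $1\le r\le t$ and $s\ge r$, Definition 1.4 forces $\Lambda\le k^{r/s}$.

The tree $C$, with its $r$ edges to $R$, is an $(r,s)$-tree over $R$. It is safe by Lemma 2.4, and $i$ is one of its at most $s$ inner vertices. By (d) and (2.2), the heavy vertices with a given pair $(r,s)$ contribute at most $m(S)$ times
$$sM^{8s}n^{s-r+1}p^s\cdot a^{1-r}w^s=sM^{8s}(na)^{1-r}(npw)^s=sM^{-s}\,k\,\frac{\Lambda^s}{k^r}\le sM^{-s}k.$$
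For each $s$ there are at most $s$ values of $r$, and $\sum_{s\ge1}s^2M^{-s}\le1$. So the heavy vertices also contribute at most $k\,m(S)$. □

### 2.3. Proof of Theorem 2.1.

If $S\cap T\neq\emptyset$, all terms in (1.1)–(1.3) vanish. If $S$ and $T$ are disjoint, then $x_{S\cup J}\le M^{-|J|}x_S$ for $J\subseteq T$. Since $|T|\le t+2\le M/5$,
$$|x_{S,T}-x_S|\le\left((1+1/M)^{|T|}-1\right)x_S\le x_S/4.\tag{2.3}$$
This proves (1.1).

Now let $S$ and $T$ be disjoint with $|S|+|T|\le t$. By (2.3) and Lemma 2.5,
$$\sum_ix_{S+i,T}\le\frac54\sum_ix_{S+i}\le\frac54\left(t+\frac{3k}M\right)x_S\le\frac34k\,x_S\le k\,x_{S,T}.$$
By (2.1) and (2.3), every $i\notin T$ has $x_{S+i,T}\ge\frac{3a}{5M}x_{S,T}$. Also $(n-t)\frac{3a}{5M}\ge\frac k{2M}\ge1$. This proves (1.2).

In (1.3), both sides vanish if $i\in T$. Otherwise $i$ has at least $D/2-t\ge5D/12$ neighbors $j\notin T$. By (2.1) and (2.3), each of them has $x_{S+i+j,T}\ge\frac{3w}{5M}x_{S+i,T}$. So (1.3) holds with
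$$\gamma=\frac{Dw}{4M}=\frac{\Lambda}{4M^{10}}.$$
Every vertex has $x_{\{v\}}=a/M>0$. By (b), $\gamma/d^*\ge\Lambda/(6M^{11})$.

Finally, suppose $k\le\sqrt n$. The fraction $1/2$ gives $\Lambda\le\sqrt D$, so $w\le M^{-9}D^{-1/2}$ and $w^2\le a$. For $i\ne j$ it follows that $m(\{i,j\})=aw$ if $ij\in E$, and $m(\{i,j\})=a^2$ otherwise. With $A$ the adjacency matrix, the matrix in the theorem is therefore
$$\left(\frac aM-\frac{a^2}{M^2}\right)I+\frac{a(w-a)}{M^2}A.$$
When $np\ge\log n$, we have $\|A-\mathbb EA\|=O(\sqrt{np})$ with probability $1-o(1)$ [9, Theorem 5.2]. As $\mathbb EA\succeq-I$, the least eigenvalue of the second term is at least $-O(a/M^{11})$. The first term is at least $\frac a{2M}I$, so the sum is positive semidefinite. □

*Remark* 2.6. The same instance gives a gap for the edge objective of D$k$S, with one more factor of $M$ lost. The solution has $\sum_{ij\in E}x_{\{i,j\}}\ge\gamma k/(2M)$, while any $k$ vertices induce at most $3k\log n$ edges.

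## 3. A matching rounding algorithm

The rounding of [1] follows a caterpillar with $s$ edges and $r+1$ leaves, through backbone steps and hair steps. We follow the same plan with three changes. We allow any fraction $r/s$, whatever the degrees of the graph. We condition only $r$ times. We also work with fractional sets, which lets us bound the gap on the input graph itself with an absolute constant.

Fix a threshold $\rho\ge1$. Call a set *dense* if it has at most $k$ vertices and average degree greater than $\rho$.

**Theorem 3.1.** *Given a solution of $SA_t(G,k,\gamma)$ with $\gamma>72\rho\,\Lambda_t(n,k)$, one can find a dense set in time polynomial in the size of the solution. In particular, taking $\rho=d^*$ gives $\mathrm{Gap}_t(n,k)\le72\,\Lambda_t(n,k)$.*

### 3.1. Graphs of bounded degree.

For $z\in[0,1]^V$ write $|z|=\sum_iz_i$. Let $A$ be the adjacency matrix. The two lemmas below hold in any graph with at least $k$ vertices.

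**Lemma 3.2.** *Let $y,z\in[0,1]^V$ with $|y|\le k$. Either we can efficiently find a dense set, or $\langle y,Az\rangle\le6\rho\max(|y|,|z|)$.*

*Proof.* Let $\mu=\max(|y|,|z|)$. If $\mu<1$, then $\langle y,Az\rangle\le|y||z|\le\mu$.

Otherwise let $h=\min(\lfloor\mu\rfloor,\lfloor k/2\rfloor)\ge1$. Both $y/3$ and $(h/\mu)z$ have entries in $[0,1]$ that sum to at most $h$. Let $Y$ index the $h$ largest entries of $Az$, and let $Z$ index the $h$ largest entries of $A\mathbf 1_Y$. Then
$$\langle y,Az\rangle\le3\langle\mathbf 1_Y,Az\rangle\le\frac{3\mu}h\langle A\mathbf 1_Y,\mathbf 1_Z\rangle\le\frac{3\mu}h\cdot2e(Y\cup Z).$$
Unless $Y\cup Z$ is dense, $2e(Y\cup Z)\le2h\rho$. □

**Lemma 3.3.** *Let the maximum degree be at most $d_H$. Let $1\le r\le s$ and $f=r/s$. Let $(x_S)_{|S|\le r+2}$ be nonnegative and nonincreasing under inclusion, with $x_{\{v\}}>0$. Suppose that for every $S\ni v$ with $|S|\le r$,*
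$$\sum_ix_{S+i}\le kx_S,\qquad\text{and}\qquad\sum_{j\in\Gamma(i)}x_{S+i+j}\ge\gamma x_{S+i}\ \text{ for all } i.$$
*Then either we can find a dense set in $s$ efficient steps, or*
$$\gamma\le12\rho B,\qquad\text{where }B=\max\left\{k^f,\ \left(\frac{d_H}{6\rho}\right)^{1-f}\right\}.$$

*Proof.* Taking $S=\{v\}$ and $i=v$ shows that $\gamma\le k$, which settles the case $f=1$. Let $f<1$. Suppose that $\lambda=\gamma/(6\rho)$ exceeds $2B$, and that no application of Lemma 3.2 below finds a dense set. We derive a contradiction.

For $j=0,\dots,s-1$ we construct a vector $z\in[0,1]^V$ and a set $S\ni v$ with $x_S>0$ and $|S|\le1+\lfloor jf\rfloor\le r$. Write
$$\theta=jf-\lfloor jf\rfloor,\qquad y_i=\frac{x_{S+i}}{x_S},\qquad y_{iu}=\frac{x_{S+i+u}}{x_S},\qquad W=\langle y,z\rangle.$$
We maintain the invariant
$$W\ge B^{\theta/f},\qquad|z|\le B^{\theta/(1-f)}\,W.\tag{3.1}$$
For $j=0$ take $S=\{v\}$ and $z=\mathbf 1_{\{v\}}$. At every step the hypotheses give $|y|\le k$ and
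$$\gamma W\le\sum_iz_i\sum_{u\in\Gamma(i)}y_{iu}\le\langle y,Az\rangle.\tag{3.2}$$
Primes will denote the values at step $j+1$.

*Case 1 (backbone step): $\theta+f<1$.* Here $\theta'=\theta+f$, and (3.1) gives $|z|\le BW$. Keep $S$, and put
$$z'_i=\min\{1,(Az)_i/(6\rho)\}.$$
Let $J=\{i:z'_i=1\}$. Applying Lemma 3.2 to $z$ and the restriction of $y$ to $J$, we get
$$\langle y,Az\rangle\le6\rho\Big(|z|+\sum_{i\in J}y_i\Big)+6\rho\sum_{i\notin J}y_iz'_i=6\rho\,(|z|+W').$$
By (3.2), $W'\ge\lambda W-|z|\ge BW\ge B^{\theta'/f}$. Moreover,
$$|z'|\le\frac{d_H}{6\rho}|z|\le B^{(1+\theta)/(1-f)}\,W\le B^{\theta'/(1-f)}\,W'.$$

*Case 2 (hair step): $\theta+f\ge1$.* Here $\theta'=\theta+f-1$. For $u$ with $y_u>0$, let $z^u$ be the restriction of $z$ to $\Gamma(u)$, and let $W^u=\sum_iz^u_iy_{iu}/y_u$. Put $\mu=\max(k,|z|)$. By (3.2) and Lemma 3.2,
$$\sum_uy_uW^u\ge\gamma W,\qquad\sum_uy_u\le k,\qquad\sum_uy_u|z^u|=\langle y,Az\rangle\le6\rho\mu.$$
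By averaging, some $u$ with $y_u>0$ satisfies
$$W^u\ge\frac{\gamma W}2\left(\frac1k+\frac{|z^u|}{6\rho\mu}\right)\ge\frac{BW}k+\frac{BW}\mu|z^u|.\tag{3.3}$$
Take $S'=S+u$ and $z'=z^u$, so that $W'=W^u$.

Since $k\le B^{1/f}$, we have $BW/k\ge B^{\theta'/f}$. With (3.3), this gives the first half of the invariant. It also shows that $k\le BW$. By (3.1), $|z|\le B^{\theta'/(1-f)}BW$, and so $\mu\le B^{\theta'/(1-f)}BW$. Now (3.3) gives the second half.

At $j=s-1$ we have $\theta=1-f$. Then (3.1) gives $k\le BW$ and $|z|\le BW$. By (3.2) and Lemma 3.2, $\gamma W\le6\rho BW$. This contradicts $\lambda>2B$. □

### 3.2. Proof of Theorem 3.1.

As in [4], we remove the vertices of highest degree. We remove some further vertices so that the degree constraints survive. If any step finds a dense set, we stop.

Let $H$ consist of the $h=\lfloor k/2\rfloor$ vertices of highest degree, and let $d_H$ be the average of their degrees. Lemma 3.2 with $y=(h/n)\mathbf 1_V$ and $z=\mathbf 1_H$ gives
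$$\frac{d_H}{6\rho}\le\frac nh\le\frac{3k^{-1}n}{1}=\frac{3n}{k}.$$

As long as some vertex outside $H$ has at least $\gamma/2$ neighbors in $H$, add it to $H$. If this happens $h$ times, then $H$ has $2h\le k$ vertices and average degree at least $\gamma/2>\rho$, so it is dense. Otherwise the process ends with $|H|<k$, and every vertex outside $H$ has fewer than $\gamma/2$ neighbors in $H$.

By (1.1), $x$ is nonnegative and nonincreasing under inclusion. The set $Z=\{i:x_{\{i\}}>0\}$ is nonempty by (1.2), and it induces minimum degree at least $\gamma$ by (1.3). If $Z\subseteq H$, then $Z$ is dense.

Otherwise pick $v\in Z\setminus H$, and restrict $x$ to the subsets of $V\setminus H$. The graph $G-H$ has maximum degree at most $d_H$. Each degree constraint loses fewer than $\gamma/2$ terms, and each lost term is at most $x_{S+i}$. So Lemma 3.3 applies to $G-H$ with $\gamma/2$ in place of $\gamma$.

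Use the pair $(r,s)$ that attains $\Lambda_t(n,k)$. Then $B\le3\Lambda_t(n,k)$, so $\gamma/2>12\rho B$. The lemma therefore finds a dense set. □

## 4. Computing the worst-case gap

It remains to maximize $\Lambda_t(n,k)$ over $k$. The gap instance of [2] has $k=\sqrt n$, where $\Lambda_t=n^{1/4}$ for every $t$. The worst case lies slightly below this value of $k$.

**Theorem 4.1.** *Let $t\ge1$ and $g=t/(4t-1)$. Then*
$$\Omega\!\left(\frac{n^g}{(t\log n)^{11}}\right)\le\max_{2\le k\le n/2}\mathrm{Gap}_t(n,k)\le72\,n^g.$$
*For $n\ge 8$ the lower bound holds at $k=\lfloor n^{(2t-1)/(4t-1)}\rfloor$, even with the semidefinite constraint of Theorem 2.1.*

*Proof.* Take $k$ as stated, so that $k\le\sqrt n$. Let $f=r/s$ with $r\le t$ and $s\ge r$.

If $f\le1/2$, then $(n/k)^{1-f}\ge\sqrt{n/k}\ge n^g$. If $f>1/2$, then $s\le2r-1$, so $f\ge t/(2t-1)$ and $k^f\ge n^g/2$. Hence $\Lambda_t(n,k)\ge n^g/2$, and Theorem 2.1 gives the lower bound.

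For the upper bound let $k=n^\kappa$ be arbitrary. Consider the fractions
$$\frac11>\frac23>\dots>\frac t{2t-1}>\frac12>\frac t{2t+1}>\dots>\frac25>\frac13>\frac14,$$
that is, $1/2$, $1/4$, and $j/(2j\pm1)$ for $1\le j\le t$. For consecutive members $f'>f$ of this list we have the following values.

| $f'$ | $f$ | $1/f'+1/(1-f)$ |
|---|---|---|
| $j/(2j-1)$ | $(j+1)/(2j+1)$ | $4$ |
| $t/(2t-1)$ | $1/2$ | $4-1/t$ |
| $1/2$ | $t/(2t+1)$ | $4-1/(t+1)$ |
| $(j+1)/(2j+3)$ | $j/(2j+1)$ | $4$ |
| $1/3$ | $1/4$ | $13/3$ |

Every entry of the last column is at least $4-1/t=1/g$.

Let $f$ be the largest member of the list with $f\kappa\le g$. It exists because $g>1/4$. If $f=1$, then $(1-f)(1-\kappa)=0$. Otherwise its predecessor $f'$ has $\kappa>g/f'$, so
$$1-\kappa<1-\frac g{f'}\le\frac g{1-f}.$$
In both cases $\Lambda_t(n,k)\le n^g$, and Theorem 3.1 applies. □

**Corollary 4.2.** *For fixed $t\ge1$ and $\epsilon>0$, the worst-case gap of $SA_t$ is at most $n^{1/4+\epsilon+o(1)}$ if and only if $t\ge\frac1{16\epsilon}+\frac14$. A worst-case gap of $O(n^{1/4})$ requires $t=\Omega(\log n/\log\log n)$.*

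*Proof.* We have $g=\frac14+\frac1{16t-4}$, which gives the first claim. For the second, Theorem 4.1 forces $n^{1/(16t)}=O((t\log n)^{11})$. □

## 5. The rooted LP and the exponent $0.3159$

In [6] the rooted LP is solved on a graph of maximum degree $d_H$. Suppose that it has a solution $y$ of value at most $k$. Then $x_S=\min_{i\in S}y_i$, with $x_\emptyset=1$, satisfies the hypotheses of Lemma 3.3 with $r=1$. Put
$$B_0=\min_{s\ge1}\max\{k^{1/s},\,d_H^{1-1/s}\},$$
where we assume $d_H\ge2$, and let $\rho=\gamma/(13B_0)$. If $\rho\ge1$, the lemma finds a set of at most $k$ vertices with average degree above $\rho$. If $\rho<1$, a single edge has this property.

Thus the rooted LP can be rounded with a loss of $O(B_0)$. Theorem 2.1, with $t=1$ and $n=\lfloor kd_H/2\rfloor$, shows that this loss is optimal up to a factor polylogarithmic in $kd_H$.

We now ask what an optimal rounding can do for the combined algorithm. The ratios used in [6] for $A_1,\dots,A_4$ are
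$$r_1=d^*,\qquad r_2=\frac{2nd^*}{kd_H},\qquad r_3=\frac{2\max(k,d_H)}{d^*},\qquad r_4=\frac{2k^2(2d_H)^{1/3}}{(d^*)^2}.$$
A ratio $r_5$ is stated there only for $k>d_H$. The exponent $0.3159$ comes from taking the best of these ratios and the ratio of the LP rounding, and maximizing over the parameters $(k,d^*,d_H)$.

Call a positive function $\varphi(n,k,d_H,\gamma)$ a *rounding guarantee* if it has the following property. Whenever the rooted LP with parameter $\gamma$ has value at most $k$ on an $n$-vertex graph of maximum degree at most $d_H$, that graph has a set of at most $k$ vertices with average degree at least $\varphi$. The LP is run with $\gamma=d^*/2$, so such a guarantee yields the ratio
$$r_\varphi=\frac{d^*}{\varphi(n,k,d_H,d^*/2)}.$$

**Theorem 5.1.** *For all large $n$ there are parameters $d^*\le k<d_H\le n$ such that, for every rounding guarantee $\varphi$,*
$$\min(r_1,r_2,r_3,r_4,r_\varphi)=\Omega\!\left(n^{6/19}/\log^{11}n\right).$$

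*Proof.* Let $k=\lceil n^{7/19}\rceil$ and $d_H=2n/k=\Theta(n^{12/19})$. In the definition of $\Lambda_1(n,k)$, the choice $s=1$ gives $k$, the choice $s=2$ gives $\sqrt{n/k}$, and every $s\ge3$ gives at least $(n/k)^{2/3}$. So $\Lambda_1(n,k)=\Theta(n^{6/19})$.

Apply Theorem 2.1 with $t=1$. It gives $\gamma=\Theta(n^{6/19}/\log^{10}n)$ and a graph of maximum degree at most $d_H$ on which the LP has value at most $k$ from every root. In this graph, every set of at most $k$ vertices has average degree at most $6\log n$. Hence $\varphi(n,k,d_H,\gamma)\le6\log n$.

Now evaluate the ratios at the parameter value $d^*=2\gamma$. We get $r_\varphi\ge\gamma/(3\log n)$ and $r_1=r_2=2\gamma$. Also $r_3=\Omega(n^{(12-6)/19})$ and $r_4=\Omega(n^{(14+4-12)/19})$. □

Theorem 5.1 concerns the guarantees that enter the analysis of [6], and does not bound the actual performance of $A_1,\dots,A_5$. Within that analysis, a better rounding of the rooted LP cannot move the exponent below $6/19=0.31578\ldots$ Two rounds of Sherali–Adams lower the exponent to $2/7$, and by Theorem 4.1 this is exactly the exponent of their integrality gap.

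## References

[1] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for Densest $k$-Subgraph. *In proceedings of STOC*, 2010. arXiv:1001.2891.

[2] A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan and Y. Zhou. Polynomial integrality gaps for strong SDP relaxations of Densest $k$-subgraph. *In proceedings of SODA*, 2012. arXiv:1110.1360.

[3] E. Chlamtáč and P. Manurangsi. Sherali-Adams integrality gaps matching the log-density threshold. *In proceedings of APPROX/RANDOM*, 2018. arXiv:1804.07842.

[4] U. Feige, G. Kortsarz and D. Peleg. The dense $k$-subgraph problem. *Algorithmica*, 29(3):410–421, 2001.

[5] U. Feige and M. Seltser. On the densest $k$-subgraph problem. *Technical report, The Weizmann Institute*, 1997.

[6] D. Goldstein and M. Langberg. The Dense $k$ Subgraph problem. arXiv:0912.5327, 2009.

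[7] S. Janson, K. Oleszkiewicz and A. Ruciński. Upper tails for subgraph counts in random graphs. *Israel Journal of Mathematics*, 142:61–92, 2004.

[8] C. Jones, A. Potechin, G. Rajendran and J. Xu. Sum-of-Squares lower bounds for Densest $k$-Subgraph. *In proceedings of STOC*, 2023. arXiv:2303.17506.

[9] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43(1):215–237, 2015.

[10] S. Shelah and J. Spencer. Zero-one laws for sparse random graphs. *Journal of the American Mathematical Society*, 1(1):97–115, 1988.

[11] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3):411–430, 1990.
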